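# Moment hierarchies and the limits of provably incentivising alignment with value systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Value alignment; Multi-objective reinforcement learning; Reward design; Risk

## Abstract

This paper addresses the question of which value systems an environment designer can provably incentivise. We consider any finite lexicographic list of weakly continuous criteria on the distribution of the discounted vector return, and assume no independence or time-consistency axiom. The designer knows the finite environment, may tailor any reward to it, and only has to secure alignment from its initial state.

We prove that if the designer always succeeds, even with randomised reward machines of bounded size, then the $j$-th criterion depends only on moments of degree at most $j$. Hence conditional value-at-risk and non-polynomial expected utilities cannot appear at any priority. We then characterise the value systems that Markov rewards can incentivise in all regular (non-degenerate) environments. They are exactly those supported, at every regular distribution, by a lexicographic order of polynomial moments that we call a moment hierarchy. For a single criterion, every environment is regular. In that case the answer is the quasi-convex functions of the expected return, and linear weights always suffice.

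## 1. Introduction

Autonomous agents increasingly make decisions with moral consequences, and they are often built by third parties. One way of aligning an agent that we do not control is to design its rewards so that its optimal behaviour is the one we want. Rodriguez-Soto et al. [1] prove that such an *ethical embedding* always exists when the value system is a ranking of values, each measured by its expected return. No scalar reward represents a lexicographic order in general. Their embedding succeeds because its weights are chosen for each environment, and because only the optimum has to be right.

However, many moral judgements are not rankings of expectations. We may care about the worst five per cent of journeys, about fairness between values, or about being safe enough [2,3,4]. Existing impossibility results do not tell us which of these concerns can be embedded, since they demand more than a designer needs. Some require a reward that represents the whole preference order [5,6]. Others require dynamic programming to be optimal at every state [7].

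Against this background, we ask what a designer can achieve with full knowledge of each finite environment, arbitrary rewards, and a single initial state to serve. We allow any value system made of finitely many prioritised, weakly continuous criteria on the distribution of the discounted return. Our contributions are three-fold.

First, we prove a rigidity theorem (Theorem 2). If reward machines of bounded size can always incentivise a value system, then its $j$-th criterion is a function of the moments of degree at most $j$. The top priority must therefore be blind to risk, and conditional value-at-risk cannot serve even as a last tie-breaker.

Second, we characterise the value systems that Markov rewards can incentivise in all *regular* environments (Theorem 3). Regularity is a non-degeneracy condition that an arbitrarily unlikely random termination enforces. These systems are exactly those that a *moment hierarchy* supports at every regular distribution, much as hyperplanes support a convex function. Deterministic reward machines of bounded size do not enlarge this class.

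Third, for a single criterion, we obtain exact answers over all finite environments (Corollary 3). Stationary randomised policies always suffice if and only if the criterion depends only on the expected return. Markov rewards always suffice if and only if that dependence is also quasi-convex. A linear embedding like that of [1] then works, so linearity costs the designer nothing.

In what follows, Section 2 gives the background and Section 3 formalises the problem. Section 4 solves it, and Section 5 derives consequences for environment design. Section 6 discusses related work, and Section 7 concludes.

## 2. Background

### 2.1. Multi-objective reinforcement learning

We fix a number of values $n\ge1$ and a discount factor $\gamma\in(0,1)$. An *environment* is a finite multi-objective Markov decision process $\langle S,\mathcal A,\vec R,T\rangle$ with rewards $\vec R(s,a,s')\in\mathbb R^n$ and an initial state $s_0$. One coordinate, $R_a$, may be read as the agent's own achievement. Policies may be randomised and history-dependent. The *return* is

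$$G=\sum_{t\ge0}\gamma^t\vec R(s_t,a_t,s_{t+1}).$$

We use two standard facts [8,9].

- **(F1)** A finite discounted single-objective MDP has a deterministic stationary optimal policy. A policy is optimal from a state if and only if, from that state, it almost surely takes only optimal actions.
- **(F2)** The expected returns attainable from $s_0$ form a polytope, and stationary policies attain all its points.

### 2.2. Reward machines

A *reward machine* with $K$ states (cf. [10]) keeps a memory $q_t\in\{1,\dots,K\}$ that the agent can see. It draws $q_0$ from a fixed distribution, and $q_{t+1}$ from a distribution determined by $(q_t,s_t,a_t,s_{t+1})$. It pays a scalar reward $R_*(q_t,s_t,a_t,s_{t+1})$, whose expected discounted sum the agent maximises. The machine is *deterministic* if all its draws are. A *Markov reward* is the case $K=1$.

A *$K$-state controller* is a policy that keeps such a memory and whose action distribution depends only on $(s_t,q_t)$. By (F1), every machine with $K$ states has an optimal policy that is a $K$-state controller. This controller can be taken deterministic if the machine is.

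### 2.3. Laws and moments

A *law* is a compactly supported probability measure on $\mathbb R^n$. The law of a policy is the distribution of its return from $s_0$. For a measure $\mu$, we write $\mu(f)=\int f\,d\mu$.

Let $\mathcal Q_k$ be the space of polynomials of degree at most $k$. Given $m\ge1$, the *moment vector* of a law $\mu$ is the functional $p\mapsto\mu(p)$ on $\mathcal Q_m$. Let $\Gamma=\{0,\dots,m\}^n$. No non-zero polynomial in $\mathcal Q_m$ vanishes on $\Gamma$. Hence every linear functional on $\mathcal Q_m$ is given by a signed measure on $\Gamma$.

**Definition 1 (Regularity).** A law $\mu$ is *regular* (of order $m$) if $\mu(p)>0$ for every non-zero $p\in\mathcal Q_m$ that is non-negative on $\mathbb R^n$. An environment is regular if the laws of all its policies are.

For $m=1$, every law is regular. For $m=2,3$, regularity means that the covariance matrix is non-singular. Any law whose support contains $\Gamma$ is regular. Thus, any environment becomes regular if, with an arbitrarily small probability, its first step ends the episode with a reward drawn uniformly from $\Gamma$.

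**Lemma 1.** *The moment vectors of regular laws form an open convex subset $\Omega$ of the hyperplane $\{y:y(1)=1\}$. Given $y\in\Omega$ and a finite set $X_0$, some law with moment vector $y$ has a finite support containing $X_0$.*

**Proof.** The moment vectors of all laws form a convex set that affinely spans the hyperplane. A supporting hyperplane at $y$ corresponds to a non-zero, non-negative $p\in\mathcal Q_m$ with $y(p)=0$. So $\Omega$ is the interior of that set. The moment vectors of finitely supported laws form a dense convex subset, which therefore contains $\Omega$. Finally, write $y=\eta\theta+(1-\eta)y'$, where $\theta$ is the moment vector of the uniform law on $X_0$. For small $\eta>0$ we have $y'\in\Omega$, and we represent $y'$ with finite support. □

## 3. Formalisation of the incentivisability problem

We begin by letting each priority of a value system be an arbitrary continuous criterion. Formally:

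**Definition 2 (Value system).** A *value system* is a list $(\Phi_1,\dots,\Phi_m)$ of real functions on laws. Each is *weakly continuous*: $\Phi_j(\mu_t)\to\Phi_j(\mu)$ whenever $\mu_t\to\mu$ weakly with supports in one compact set. We write $\mu\succeq\nu$ if $(\Phi_j(\mu))_j$ is lexicographically at least $(\Phi_j(\nu))_j$.

From now on, regularity is of order $m$, the number of criteria.

**Example 1.** The value systems of [1] take $\Phi_j=\mathbb E[G_j]$, with the values listed by rank. Definition 2 also admits, at any priority:

- $u(\mathbb E[G])$ or $\mathbb E[u(G)]$ for any continuous $u$, which includes thresholds and max-min fairness;
- variance and entropic risk;
- conditional value-at-risk (CVaR), the mean of the lowest $\alpha$-fraction of outcomes of a value, for $0<\alpha<1$.

**Definition 3 (Alignment and incentives).** A policy is *aligned* if its law $\mu$ satisfies $\mu\succeq\nu$ for the law $\nu$ of every policy. A reward machine *incentivises* the value system in an environment if all its optimal policies are aligned.

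**Problem 1 (Incentivisability).** Determine the value systems for which every environment has an incentivising Markov reward, or an incentivising machine whose size is bounded independently of the environment.

### 3.1. Solvability for moment hierarchies

Our answer is built from the following orders.

**Definition 4 (Moment hierarchy).** A *moment hierarchy* is a possibly empty list $H=(p_1,\dots,p_k)$ of non-constant homogeneous polynomials such that every first partial derivative of $p_j$ lies in

$$F_{j-1}=\operatorname{span}(1,p_1,\dots,p_{j-1}).$$

We write $\mu\succeq_H\nu$ if $(\mu(p_j))_j$ is lexicographically at least $(\nu(p_j))_j$.

**Example 2.** Let $x_1$ be safety and $x_2$ achievement. The hierarchy $(x_1,x_2)$ is a value system in the sense of [1]. The hierarchy $(x_1,-x_1^2,x_2)$ maximises expected safety, then minimises its variance, and then pursues achievement. The list $(x_1,-x_2^2)$ is not a hierarchy, because $x_2$ does not precede $-x_2^2$.

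Hierarchies can be optimised one level at a time. The argument extends to vector returns the moment recursions of Jaquette [11] and Sobel [12].

**Theorem 1.** *For every moment hierarchy $H$ and every environment, some deterministic stationary policy is $\succeq_H$-optimal among all policies.*

**Proof.** For each $j$ and each state $s$, we construct a non-empty action set $\mathcal A_j(s)$ and a functional $y_s$ on $F_j$ with two properties. First, every policy that almost surely stays within $\mathcal A_j$ from $s$ has $\mathbb E[p(G)]=y_s(p)$ for all $p\in F_j$. Second, every other policy is lexicographically worse from $s$ on $(p_1,\dots,p_j)$. For $j=0$, take all actions.

Suppose this is done for $j-1$, and let $d=\deg p_j$. The space $F_{j-1}$ is closed under derivatives and dilations. So Taylor's formula gives

$$p_j(r+\gamma x)=\gamma^d p_j(x)+f_r(x),\qquad f_r\in F_{j-1}.$$

Define the scalar reward $\tilde R(s,a,s')=y_{s'}(f_{\vec R(s,a,s')})$. If a policy stays within $\mathcal A_{j-1}$, so does its continuation after every history of positive probability. Applying the identity at each step, and using that returns are bounded, we obtain

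$$\mathbb E[p_j(G)]=\mathbb E\Big[\sum_{t\ge0}\gamma^{dt}\tilde R(s_t,a_t,s_{t+1})\Big].$$

This is the objective of a single-objective MDP with action sets $\mathcal A_{j-1}$ and discount $\gamma^d$. Let $\mathcal A_j(s)$ be its optimal actions and $y_s(p_j)$ its optimal value. Both properties follow from (F1). At the end, choose one action from each $\mathcal A_k(s)$. □

### 3.2. Supporting hierarchies

The designer may use a different hierarchy in each environment. This motivates a local notion.

**Definition 5 (Support).** A hierarchy $H$ *supports* a value system at a regular law $\mu$ if $\nu\succeq_H\mu$ implies $\nu\succeq\mu$ for every regular law $\nu$.

**Example 3.** Let $\Phi_1=\sum_i\exp(\mathbb E[G_i])$ and $\Phi_2=-\det\operatorname{Cov}(G)$. Take a regular law $\mu$ with mean $z$ and covariance $V$. Let $H$ begin with $\sum_ie^{z_i}x_i$, continue to a basis of the linear forms, and end with $-x^\top V^{-1}x$.

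Suppose that $\nu\succeq_H\mu$. If the means differ, strict convexity gives $\Phi_1(\nu)>\Phi_1(\mu)$. Otherwise, the covariance $V'$ of $\nu$ satisfies $\operatorname{tr}(V^{-1}V')\le n$, and the AM–GM inequality gives $\det V'\le\det V$. So $H$ supports the system at $\mu$.

## 4. Solving the incentivisability problem

This section proves that, in regular environments, supporting hierarchies are both necessary and sufficient. Necessity takes three steps:

1. We show that bounded memory constrains the normals to the level sets of a value system (Section 4.1).
2. We deduce that each criterion depends on finitely many moments (Section 4.2).
3. We extract a supporting hierarchy by repeated separation (Section 4.3).

Section 4.4 then gives the characterisation. The first two steps only need the following assumption, for some $K\ge1$.

> **(B)** Every regular environment has an aligned $K$-state controller.

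### 4.1. Conflicts between histories

A history acts on the future return through a map $g(x)=c+\gamma^kx$. Let $\mathbb G$ be the group of these maps, with $c\in\mathbb R^n$ and $k\in\mathbb Z$. Fix a space $F\subseteq\mathcal Q_m$ that contains the constants and is closed under composition with $\mathbb G$. We write $f\equiv_Yf'$ if $f-f'$ agrees on the set $Y$ with a member of $F$.

**Definition 6 (Conflict).** Let $X\subset\mathbb R^n$ be finite. A function $u:X\to\mathbb R$ has a *conflict* if there are a finite set $Y$ and maps $g_0,\dots,g_K\in\mathbb G$, with every $g_i(Y)\subseteq X$, such that

$$u\circ g_i\not\equiv_Y a\,(u\circ g_l)\qquad\text{for all } i\ne l\text{ and all }a\ge0.$$

Informally, an agent with utility $u$ would have $K+1$ different preferences after $K+1$ different histories. Our criteria need not be expected utilities, nor even differentiable. The role of $u$ will be played by normals to their level sets, a non-smooth version of Machina's local utilities [13].

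Let $A$ be a relatively open convex subset of a Euclidean affine space, and let $C\subseteq A$. Interiors are taken relative to $A$. A linear functional $u$ is *outward* for $C$ at $b\in A$ if:

- $b$ lies in the closure of $A\setminus C$; and
- for every compact set $\Sigma$ of directions of $A$ on which $u<0$, we have $b+\lambda\Sigma\subseteq\operatorname{int}C$ for all small $\lambda>0$.

The second condition holds for $u=\langle b-z,\cdot\rangle$ whenever $C$ contains an open ball with centre $z$ and with $b$ on its boundary. To see this, expand $|b+\lambda\sigma-z|^2$.

A *lower set* is a set $L$ of regular laws such that $\nu\in L$ whenever $\nu$ is regular and $\nu\preceq\mu$ for some $\mu\in L$. For a finite $X\supseteq\Gamma$, a *slice* is the set of all laws with support exactly $X$ and with prescribed integrals on $F$. It is a relatively open convex set of regular laws in $\mathbb R^X$. A function $u:X\to\mathbb R$ acts on its directions by $\sigma\mapsto\sigma(u)$.

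**Lemma 2.** *Assume (B). Let $A$ be a slice and $L$ a lower set. If $u:X\to\mathbb R$ is outward for $L\cap A$ at some $\mu\in A$, then $u$ has no conflict.*

**Proof.** Suppose that $Y,g_0,\dots,g_K$ form a conflict.

*Lotteries.* Consider the Euclidean space of signed measures on $Y$ that vanish on $F$. On it, the functionals $\ell_i(\sigma)=\sigma(u\circ g_i)$ are non-zero, and no two are positively proportional. Let $\sigma_i$ be the unit vector maximising $\ell_i$. Then $\ell_i(\sigma_i)>\ell_i(\sigma_l)$ for $l\ne i$. Let $\beta_l$ be the uniform law on $Y$ plus $\varepsilon\sigma_l$, with $\varepsilon>0$ small enough that every $\beta_l$ is a law.

For a stochastic matrix $\kappa=(\kappa_{il})_{0\le i,l\le K}$, put

$$\rho_\kappa=\frac1{K+1}\sum_{i,l}\kappa_{il}\;g_i\beta_l,$$

where $g_i\beta_l$ is the image of $\beta_l$ under $g_i$. All these laws are supported in $X$ and agree on $F$. Let $I$ be the identity matrix. Then

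$$\Sigma=\{\rho_\kappa-\rho_I:\operatorname{tr}\kappa\le K\}$$

is a compact set of directions of $A$ on which $u<0$.

Choose $\lambda\in(0,1)$ so that $\mu+\lambda\Sigma\subseteq\operatorname{int}(L\cap A)$ and $\mu-\lambda\rho_I$ is positive at every point of $X$. Both properties survive a small change of $\mu$ within $A$. Hence they hold for some $\mu'\in A\setminus L$. Let $\zeta=(\mu'-\lambda\rho_I)/(1-\lambda)$, a law with support $X$.

*Environment.* Write $g_i(x)=c_i+\gamma^{k_i}x$, and choose an integer $e$ with $k_i+e\ge2$ for all $i$. The initial state has a single action.

- With probability $1-\lambda$, it pays a reward drawn from $\zeta$ and ends the episode.
- With probability $\lambda/(K+1)$ for each $i$, it pays $c_i$ and enters corridor $i$. This corridor pays nothing and reaches a common choice state at time $k_i+e$.

At the choice state, action $l\in\{0,\dots,K\}$ pays $\gamma^{-e}x$, with $x$ drawn from $\beta_l$, and ends the episode. Each random payment is realised by transitions to distinct absorbing states.

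A policy that takes action $l$ with probability $\kappa_{il}$ after corridor $i$ has law

$$(1-\lambda)\zeta+\lambda\rho_\kappa=\mu'+\lambda(\rho_\kappa-\rho_I).$$

So the environment is regular, and a policy that remembers its corridor attains $\mu'$.

*Controllers.* Suppose a $K$-state controller reaches the choice state with memory $q$ and takes action $l$ with probability $\pi(l\mid q)$. Then

$$\operatorname{tr}\kappa=\sum_{i,q}\Pr(q\mid i)\,\pi(i\mid q)\le\sum_q\sum_i\pi(i\mid q)=K.$$

Its law therefore lies in $L$. Since $\mu'\notin L$, that law is strictly worse than $\mu'$. This contradicts (B). □

Next, we show that functions without conflicts are very rigid. Discounting is essential here, because it makes every translation a commutator in $\mathbb G$.

**Lemma 3.** *Let $N=K!$ and $D(x)=\gamma^Nx$. For every finite $Y\subset\mathbb R^n$ and every $v\in\mathbb R^n$, there is a finite set $X_0$ with the following property. If $X\supseteq X_0$ and $u:X\to\mathbb R$ has no conflict, then*

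$$u\circ D\equiv_Y a\,u\ \text{ for some }a>0,\qquad\text{and}\qquad u(\cdot+v)\equiv_Y u.$$

**Proof.** We first prove a claim. Let $g\in\mathbb G$, let $Z$ be finite, and suppose that $X\supseteq g^l(Z)$ for $-K\le l\le N+K$. Then $u\circ g^N\equiv_Z a\,u$ for some $a>0$.

Put $Z'=\bigcup_{l=-K}^Ng^l(Z)$ and $W=\bigcup_{l=0}^Ng^l(Z)$. For $0\le i\le K$ we have $W\subseteq g^i(Z')\subseteq X$. The maps $g^0,\dots,g^K$ do not form a conflict on $Z'$, which leaves two cases.

- Some $u\circ g^i\equiv_{Z'}0$. Then $u\equiv_W0$, and the claim holds with $a=1$.
- We have $u\circ g^{i+d}\equiv_{Z'}a'(u\circ g^i)$ for some $0\le i<i+d\le K$ and $a'>0$. Then $u\circ g^d\equiv_Wa'u$. Since $d$ divides $N$, iterating $N/d$ times proves the claim.

Now let $c=v/(1-\gamma^N)$ and $\tau(x)=x+c$. Put $Y'=(D\circ\tau)^{-1}(Y)$ and $Z=Y\cup Y'\cup D(Y')\cup\tau(Y')$. Apply the claim to $x\mapsto\gamma x$ and to $x\mapsto x+c/N$, and let $X_0$ consist of the points these two applications require. We obtain $u\circ D\equiv_Za\,u$ and $u\circ\tau\equiv_Z\tilde a\,u$ with $a,\tilde a>0$. Consequently,

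$$u\circ\tau\circ D\;\equiv_{Y'}\;a\tilde a\,u\;\equiv_{Y'}\;u\circ D\circ\tau.$$

Since $\tau(D(x))=D(\tau(x))+v$, this gives $u(\cdot+v)\equiv_Yu$. □

### 4.2. Reduction of priorities to moments

We can now prove our first main result. The passage from normals to invariance uses Bony's touching-ball argument [14].

**Theorem 2 (Rigidity).** *Let $(\Phi_1,\dots,\Phi_m)$ be a value system. Suppose that, for some $K$, every regular environment has an aligned $K$-state controller. Then $\Phi_j$ depends only on the moments of degree at most $j$, for every $j$.*

*In particular, this holds if possibly randomised reward machines of bounded size incentivise the system in every regular environment.*

**Proof.** We use induction on $j$. Take $F=\mathcal Q_{j-1}$, so that $\Phi_1,\dots,\Phi_{j-1}$ are constant on every slice. Let $\mu$ and $\nu$ agree on $\mathcal Q_j$. We must show that $\Phi_j(\mu)=\Phi_j(\nu)$.

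*Laws on a grid.* Suppose first that both laws are supported in a finite box $Y$ of a grid $h\mathbb Z^n$. Assume for a contradiction that $\Phi_j(\mu)<\Phi_j(\nu)$.

Let $X$ be a finite set containing $Y$, $\Gamma$, and the sets given by Lemma 3 for the $n$ grid steps $v$. If $u:X\to\mathbb R$ has no conflict, each of its first differences along the grid agrees on $Y$ with a member of $\mathcal Q_{j-1}$. So its differences of order above $j$ vanish within $Y$. By Newton's interpolation formula, $u$ agrees on $Y$ with a member of $\mathcal Q_j$. Writing $\sigma=\nu-\mu$, we conclude that

$$\sigma(u)=0\qquad\text{for every }u:X\to\mathbb R\text{ without a conflict.}\tag{1}$$

Mix the same small amount of the uniform law on $X$ into both $\mu$ and $\nu$. This rescales $\sigma$ and, by continuity, preserves the strict inequality. The two laws now lie in one slice $A$.

Let $L$ be the lower set of regular laws that are lexicographically worse than $\nu$ on $(\Phi_1,\dots,\Phi_j)$. Then

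$$C=L\cap A=\{\rho\in A:\Phi_j(\rho)<\Phi_j(\nu)\}$$

is open in $A$, contains $\mu$, and does not contain $\nu$. Put $z_t=\mu+t\sigma$, and let $t^*\in(0,1]$ be the first time at which $z_t\notin C$.

For $t$ in a short interval $(t^*-\eta,t^*)$, the point $z_t$ has a nearest point $b_t$ in $A\setminus C$, at a distance $d(t)>0$. The open ball with centre $z_t$ and radius $d(t)$ lies in $C$. Thus $b_t-z_t$, viewed as a function on $X$, is outward at $b_t$. Lemma 2 and (1) give $\langle b_t-z_t,\sigma\rangle=0$. Therefore, for any $t,t'$ in the interval,

$$d(t')^2\le|z_{t'}-b_t|^2=d(t)^2+(t'-t)^2|\sigma|^2.$$

Exchanging $t$ and $t'$ shows that $d^2$ has derivative zero. So $d$ is a positive constant on the interval. But $d(t)\to0$ as $t\to t^*$, a contradiction.

*General laws.* Round $\mu$ and $\nu$ to the grid $r^{-1}\mathbb Z^n$, for $r\in\mathbb N$, obtaining $\mu_r$ and $\nu_r$. On $\mathcal Q_j$, the difference $\mu_r-\nu_r$ tends to zero. Hence there are signed measures $\sigma_r\to0$ on $\Gamma$ that agree with $\mu_r-\nu_r$ on $\mathcal Q_j$. Let $\theta$ be uniform on $\Gamma$, and fix $\eta\in(0,1)$. For large $r$,

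$$(1-\eta)\mu_r+\eta\theta\qquad\text{and}\qquad(1-\eta)(\nu_r+\sigma_r)+\eta\theta$$

are laws on the grid that agree on $\mathcal Q_j$. They therefore have the same value of $\Phi_j$. Letting $r\to\infty$ and then $\eta\to0$ completes the proof. □

The degree bound is attained. For $n=1$, the criteria $\mathbb E[G],-\mathbb E[G^2],\mathbb E[G^3],\dots$ form a hierarchy, so they satisfy (B) by Theorem 1.

### 4.3. Extraction of a supporting hierarchy

Throughout this subsection, we assume that *deterministic* machines with at most $K$ states incentivise the value system in every regular environment.

By Theorem 2, we may regard the criteria and the order as defined on $\Omega$. The criteria are continuous there. Indeed, represent $y\in\Omega$ by a finitely supported law whose support contains $\Gamma$. Nearby moment vectors then arise from small changes of the masses on $\Gamma$.

Moreover, *every lower set is convex in $\Omega$*. Represent $y,y'\in\Omega$ by finitely supported laws, and consider the regular environment that offers one choice between them. An incentivising deterministic machine has a deterministic optimal policy, which must be aligned. Hence one of $y,y'$ is at least as good as every mixture of the two.

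Let $F\subseteq\mathcal Q_m$ be the span of $1$ and a hierarchy. Choose a complement $F'$ of $F$ in $\mathcal Q_m$ that is spanned by homogeneous polynomials, and fix a norm on it. Let $E$ be the set of homogeneous unit vectors of $F'$ whose first partial derivatives lie in $F$. The set $E$ is compact, and each of its members extends the hierarchy.

Fix $y_0\in\Omega$, and let $A=\{y\in\Omega:y=y_0\text{ on }F\}$. Linear functionals on the directions of $A$ correspond exactly to polynomials in $F'$.

**Lemma 4.** *Let $L$ be a lower set such that $C=L\cap A$ has non-empty interior in $A$. For every $y\in A\setminus C$, there is $p\in E$ with $z(p)\le y(p)$ for all $z\in C$.*

**Proof.** Take $z_0\in\operatorname{int}C$. The segment from $z_0$ to $y$ meets the boundary of $C$ at some $b\in A$. Take points $z_t\in\operatorname{int}C$ tending to $b$. For large $t$, let $b_t$ be a nearest point to $z_t$ in $A\setminus\operatorname{int}C$. Then $b_t\to b$. Let the unit vector $p_t\in F'$ represent a positive multiple of $\langle b_t-z_t,\cdot\rangle$.

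Since $C$ is convex, its boundary point $b_t$ is a limit of points outside $C$. So $p_t$ is outward at $b_t$. Also, any supporting hyperplane of $C$ at $b_t$ is tangent to the ball around $z_t$. Hence $z(p_t)\le b_t(p_t)$ for all $z\in C$.

We claim that $p_t\in E$. Fix $v\in\mathbb R^n$, and take $X_0$ from Lemma 3 with $Y=\Gamma$. By Lemma 1, represent $b_t$ by a law $\mu$ with finite support $X\supseteq X_0\cup\Gamma$. The moment map sends the slice through $\mu$ into $A$. It is surjective on directions because $X\supseteq\Gamma$, so it is an open map. Hence $p_t$ is also outward at $\mu$ in that slice.

Lemmas 2 and 3 now apply. As members of $\mathcal Q_m$ are determined by their values on $\Gamma$, they yield

$$p_t\circ D-a\,p_t\in F,\qquad p_t(\cdot+v)-p_t\in F.$$

The first polynomial also lies in $F'$, so it is zero. Composition with $D$ multiplies different degrees by different factors, and thus $p_t$ is homogeneous. The second relation holds for every $v$. Differentiating it at $v=0$ proves the claim.

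Let $p\in E$ be a limit point of $(p_t)$. Then $z(p)\le b(p)$ on $C$, with strict inequality at the interior point $z_0$. Since $b$ lies between $z_0$ and $y$, it follows that $b(p)\le y(p)$. □

The lower sets of a lexicographic order may have empty interior. The next lemma covers that case.

**Lemma 5.** *Suppose that $C_0=\{z\in A:z\prec y_0\}$ is non-empty. Then there is $p\in E$ with $z(p)\le y_0(p)$ for all $z\in C_0$.*

**Proof.** If $C_0$ has non-empty interior, apply Lemma 4. So assume that it does not. Let $j\in\{0,\dots,m\}$ be largest such that $\Phi_1,\dots,\Phi_j$ are constant on an open neighbourhood $U$ of $y_0$ in $A$.

Suppose that $j=m$. The convex set $B=\{z\in A:z\preceq y_0\}$ contains $U$, so its interior is dense in it. Since $C_0\ne\emptyset$, some criterion is non-constant on $B$. Let $\Phi_i$ be the first one. Then $\Phi_i<\Phi_i(y_0)$ somewhere in $B$, and hence on a non-empty open subset of $B$. That subset lies in $C_0$, a contradiction.

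Thus $j<m$. No point of $U$ has $\Phi_{j+1}<\Phi_{j+1}(y_0)$, as it would be interior to $C_0$. By the maximality of $j$, there are points $y_t\to y_0$ in $U$ with $\Phi_{j+1}(y_t)>\Phi_{j+1}(y_0)$. The set $\{z\in A:z\prec y_t\}$ contains both $C_0$ and a neighbourhood of $y_0$. Lemma 4 gives $p_t\in E$ with $z(p_t)\le y_t(p_t)$ on $C_0$. Any limit point of $(p_t)$ is as required. □

### 4.4. A characterisation of incentivisable value systems

These tools give our second main result.

**Theorem 3 (Characterisation).** *For a value system with $m$ weakly continuous criteria, the following are equivalent.*

1. *Every regular environment has an incentivising Markov reward.*
2. *For some $K$, every regular environment has an incentivising deterministic reward machine with at most $K$ states.*
3. *At every regular law, some moment hierarchy supports the value system.*

**Proof.** Clearly (1) implies (2).

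Assume (2), and let $y_0\in\Omega$. We build a hierarchy $H$ in $\mathcal Q_m$, starting from the empty one, while maintaining the following invariant: every $z\in\Omega$ with $z\prec y_0$ satisfies $z\preceq_Hy_0$. If some such $z$ ties with $y_0$ under $H$, append the polynomial given by Lemma 5. This preserves the invariant and enlarges the span of $H$. Since $\mathcal Q_m$ is finite-dimensional, the process stops. At that point $z\prec y_0$ implies $z\prec_Hy_0$, which is (3).

Assume (3), and take a regular environment. Let $\pi^*$ be best, under $\succeq$, among its finitely many deterministic stationary policies. Consider any policy, with law $\mu$, and let $H$ support the system at $\mu$. By Theorem 1, some deterministic stationary policy has a law $\nu\succeq_H\mu$. Then $\nu\succeq\mu$. So $\pi^*$ is aligned.

It remains to incentivise $\pi^*$. Keep the achievement reward and fine every deviation:

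$$R_*(s,a,s')=R_a(s,a,s')-c\cdot\mathbf 1[a\ne\pi^*(s)],\qquad c>\frac{2\max|R_a|}{1-\gamma}.$$

The only optimal action at each state $s$ is $\pi^*(s)$. Hence every optimal policy has the same law as $\pi^*$, which proves (1). □

## 5. Consequences for environment design

### 5.1. Criteria that cannot appear at any priority

One might hope to accommodate a risk measure by ranking it low. Theorem 2 excludes this for several standard ones.

**Corollary 1.** *Suppose that some criterion of a value system is the CVaR of a value, its entropic risk with non-zero parameter, or $\mathbb E[u(G)]$ for a continuous non-polynomial $u$. Then, for every $K$, there is a finite environment in which no reward machine with $K$ states incentivises the system.*

**Proof.** By Theorem 2, it suffices to show that these criteria are not determined by the moments of degree at most $m$.

Suppose $\mathbb E[u(G)]$ were so determined. Then every finitely supported signed measure vanishing on $\mathcal Q_m$ would vanish on $u$. So $u$ would agree with a member of $\mathcal Q_m$ on every finite set containing $\Gamma$. That member is determined by $\Gamma$, so $u$ would be a polynomial. Entropic risk is a strictly monotone function of an expected exponential, so it is covered too.

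For CVaR, let $\beta_0$ and $\beta_1$ be the $\mathrm{Binomial}(m+1,\frac12)$ law conditioned on being even and odd, respectively. Their difference is a multiple of a finite difference of order $m+1$, so they agree on $\mathcal Q_m$. The same holds for the two laws $(\alpha-\eta)\delta_{-1}+(1-\alpha+\eta)\beta_i$. For small $\eta>0$, their CVaRs at level $\alpha$ differ by $\eta/\alpha$. □

### 5.2. The reach of linear embeddings

Call a value system *mean-based* if all its criteria depend only on $\mathbb E[G]$. It then orders $\mathbb R^n$. We call it *quasi-convex* if no point of a segment is strictly better than both endpoints. For these systems, regularity plays no role.

**Corollary 2.** *For a mean-based value system, the following are equivalent:*

1. *deterministic machines of bounded size incentivise it in every environment;*
2. *it is quasi-convex;*
3. *every environment has an incentivising linear reward $\vec w\cdot\vec R$.*

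*Whether or not these hold, every environment has an incentivising randomised machine with $n+1$ states.*

**Proof.** The one-choice environment of Section 4.3 shows that (1) implies (2). Under (2), a best vertex of the polytope in (F2) is best in the whole polytope. Choosing $\vec w$ so that this vertex is its unique maximiser gives (3). Trivially, (3) implies (1).

In general, continuous criteria attain a lexicographic maximum on the polytope. By Carathéodory's theorem, a maximiser is a mixture of at most $n+1$ vertices. The machine draws one of them at the start, with the corresponding probability, and then pays a linear reward maximised only at that vertex. □

**Example 4.** Consider max-min fairness, $\min(\mathbb E[G_1],\mathbb E[G_2])$, and the thresholded order $(\min(\mathbb E[G_1],0),\mathbb E[G_2])$. Both strictly prefer $(0,0)$ to $(1,-1)$ and to $(-1,1)$. So neither can always be incentivised by a Markov reward, but both can be by a lottery over linear embeddings.

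With a single criterion, being mean-based is a conclusion rather than an assumption.

**Corollary 3.** *For a single weakly continuous criterion $\Phi$, the following are equivalent:*

1. *every environment has an aligned stationary, possibly randomised, policy;*
2. *randomised machines of bounded size incentivise $\Phi$ in every environment;*
3. *$\Phi=\varphi(\mathbb E[G])$ for a continuous function $\varphi$.*

*Moreover, Markov rewards incentivise $\Phi$ in every environment if and only if (3) holds with $\varphi$ quasi-convex. In that case, linear rewards suffice.*

**Proof.** Each of (1) and (2) implies (B), and hence (3) by Theorem 2. Conversely, (3) implies (1) by (F2). The remaining claims follow from Corollary 2. □

## 6. Related work

### 6.1. Machine ethics and reward design

Ethical embedding was developed for one moral value in [15] and for rankings of values in [1]. Those rankings are moment hierarchies made of coordinates. Rodriguez-Soto et al. [16] study when utility functions of expected returns admit optimal policies. Vamplew et al. [2] argue that human-aligned objectives call for non-linear utilities. Our results show how far such objectives can be served when we can only change the agent's rewards.

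### 6.2. Expressivity of rewards

Abel et al. [17] ask whether a given task in a given environment has a Markov reward. Bowling et al. [5] and Skalse and Abate [6] determine when a reward represents an entire preference order. Shakerinava et al. [18] obtain lexicographic rewards from axioms that include independence and memorylessness.

Incentivising is a weaker demand, and it does not imply independence. For instance, $\max(\mathbb E[G_1],\mathbb E[G_2])$ violates that axiom, yet Corollary 3 applies to it. Our necessity proofs therefore cannot start from an expected-utility representation.

### 6.3. Risk-sensitive reinforcement learning

The closest result is due to Marthe, Garivier and Vernade [7]. For scalar, undiscounted, finite-horizon returns, they show that the only $W_1$-continuous criteria that dynamic programming optimises are, up to monotone transformations, the mean and exponential utilities. They require optimality at every state and time, from which independence follows. Kupper and Schachermayer [19] obtain a related characterisation of time-consistent risk measures. Theorem 2 concerns discounted returns and requires optimality at one state only. It also allows randomisation, bounded memory, vector returns and any finite number of priorities.

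Rowland et al. [20] show that the finite families of expectations closed under Bellman updates are spanned by moments. That result concerns evaluating policies, and it assumes both the expectation form and closure. We assume neither. Jaquette [11] established stationary optimal policies for the alternating moments of a scalar return, and Theorem 3 can be read as a converse to results of that kind. Its final step adapts lexicographic separation of convex sets [21]. The additional work lies in showing that the separating functionals can be chosen to form a hierarchy.

## 7. Conclusion and future work

We studied which value systems, given by finitely many weakly continuous priorities, can be incentivised across finite discounted environments. With bounded memory, the $j$-th priority can only see moments of degree at most $j$. In regular environments, Markov rewards succeed exactly for the systems supported by moment hierarchies. With one criterion, whatever Markov rewards can always incentivise, linear weights can too.

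Our results have four limits, each of which suggests further work.

- For $m\ge2$, we do not characterise the systems that can also be incentivised in non-regular environments, unless they are mean-based. Theorem 2 and condition (3) of Theorem 3 remain necessary for them.
- Weak continuity excludes quantiles and worst-case criteria.
- We do not cover machines whose size grows with the environment. These can do more, since exponential utility admits optimal policies that are eventually stationary [22].
- Theorem 3 is an existence result. Theorem 1 optimises a given hierarchy by solving one MDP per level, but we give no efficient way of finding the right hierarchy for a general value system.
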